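# Asynchronous Dual Coordinate Ascent on Shuffled Data: Exact Convergence at Nearly Optimal Lag

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asynchronous Stochastic Dual Coordinate Ascent (A-SDCA) trains linear models on shared-memory machines without locks. Tran et al. (KDD 2015) proved that it converges linearly down to an error floor, assuming independent samples and a timing that does not depend on them. In this paper we remove the floor and analyze the shuffled orders used in practice, under a scheduler that may react to every example drawn. With a fresh permutation in each epoch, the undamped update reaches any duality gap at the sequential rate, with high probability. The lag $\tau$ only has to satisfy $\tau\rho\lesssim 1+n/\kappa$ up to logarithmic factors, where $n$ is the number of examples, $\kappa$ the condition number and $\rho$ the conflict density. Apart from those factors, this condition cannot be relaxed. We also analyze the two-level block shuffle that Tran et al. proposed for disk-based data, whose convergence they left open. We give a condition under which it retains the full rate asynchronously, and determine its worst-case sequential cost up to logarithmic factors.

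## 1. INTRODUCTION

Linear predictors over sparse features are widely used for text, advertising and security data, where training sets contain many millions of examples. Stochastic Dual Coordinate Ascent (SDCA) suits these problems well. It has no step size to tune, and for smooth losses it reaches duality gap $\varepsilon$ in $O((n+\kappa)\log((n+\kappa)/\varepsilon))$ updates [15].

Tran, Hosseini, Xiao, Finley and Bilenko [18] scaled SDCA in two ways. They let several threads update a shared weight vector asynchronously, and they supplied the examples through a block-wise shuffle. Their convergence theorem leaves out much of this system. It stops at an error floor that grows with the lag. It assumes that each update, in the order of writing, uses an independent uniform example. This fails when the data are shuffled, and also when some examples take longer to process than others. Later analyses remove the floor, but the ones we know that retain the sequential rate still need independent samples (Section 5).

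Our first result is that A-SDCA on reshuffled data converges to the exact optimum at the sequential rate. Reads may be inconsistent, writes may be seen in part, and the timing may be chosen by an adversary who watches the examples as they are drawn. The admissible lag is optimal up to logarithmic factors. In the regime $\kappa\sim\sqrt n$ singled out in [18], the admissible value of $\tau\rho$ rises from at most order $1/\sqrt n$ to order $\sqrt n$.

Our second result concerns the block shuffle. Its cost is governed by the largest number $\omega$ of examples in one block that share a feature. If $\omega$ is small compared with $1+n/\kappa$, the asynchronous method retains the full rate. In general, one thread needs order $n+\kappa\omega$ updates in the worst case, up to logarithmic factors.

## 2. PRELIMINARIES

Given examples $x_1,\dots,x_n\in\mathbb R^d$, convex losses $\phi_i$ and $\lambda>0$, the primal and dual objectives are

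$$P(w)=\frac1n\sum_{i=1}^n\phi_i(w^Tx_i)+\frac\lambda2\|w\|^2,\tag{1}$$

$$D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,\qquad w(\alpha)=\frac1{\lambda n}\sum_{i=1}^n\alpha_ix_i .\tag{2}$$

Here $\phi_i^*$ is the convex conjugate and norms are Euclidean. We write $D^\star=\max D=\min P$.

### 2.1 Assumptions on the Losses

Each $\phi_i$ is $(1/\gamma)$-smooth, meaning that its derivative is $(1/\gamma)$-Lipschitz. The condition number is $\kappa=1/(\lambda\gamma)$. We use the normalization of [15], on which the proof in [18] also rests: $\|x_i\|\le1$, $\phi_i\ge0$ and $\phi_i(0)\le1$. It gives $D^\star-D(0)\le1$. Examples are nonzero, and all runs start from $\alpha=0$, $w=0$.

### 2.2 Measures of Sparsity

Two examples *conflict* if they share a nonzero feature. Following [13, 18], we use three statistics:

- $\Omega$ is the largest number of nonzero features in an example.
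- $\tilde\Delta$ is the largest fraction of examples that contain one given feature.
- $\rho$ is the largest fraction of examples that conflict with one given example, itself included.

They satisfy $1/n\le\tilde\Delta\le\rho\le1$.

## 3. PARALLELIZING SDCA ON SHUFFLED DATA

We first recall the result to be improved. Theorem 3 of [18] assumes lag at most $\tau$ and dual steps bounded by a constant $M$. It gives linear convergence of the expected gap only to targets above a floor, and this floor is at least

$$2(\Omega M\rho\tau)^2\,(n+\kappa)^2/n .\tag{3}$$

Algorithm 1 uses the same update. In each epoch the processors share a fresh uniformly random permutation $i_0,\dots,i_{n-1}$ of the examples.

> **Algorithm 1: A-SDCA on shuffled data (one epoch, on each processor)**
>
> While the shared list is not exhausted:
> 1. Take its next entry $i$.
> 2. Read $\alpha_i$. Read the components of $w$ in the support of $x_i$ one at a time, obtaining $\hat w$.
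> 3. Compute $\Delta\alpha_i=\arg\max_{\Delta}\{-\phi_i^*(-\alpha_i-\Delta)-\frac{\lambda n}2\|\hat w+\frac{\Delta}{\lambda n}x_i\|^2\}$.
> 4. Add $\Delta\alpha_i$ to $\alpha_i$.
> 5. For each $v$ in the support of $x_i$, atomically add $\Delta\alpha_ix_{i,v}/(\lambda n)$ to $w_v$.

Update $t$ *starts* when $i_t$ is taken. An epoch ends when all its updates have finished, and at that moment $w=w(\alpha)$. We write $w^{(T)},\alpha^{(T)}$ for the state after $T=nK$ updates, that is, after $K$ epochs.

A *scheduler* interleaves the individual reads and writes. It may use the data, its own random seed and the entire execution so far, including the examples now being processed. It cannot see entries that have not yet been taken. It has *lag* $\tau$ if update $t$ always finishes before update $t+\tau+1$ starts. We assume nothing else about the timing, and no bound on the steps.

The following is our main result. All proofs are in the Appendix.

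**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $p\in(0,1)$ and $\ell=\lceil19+\log(d(n+\kappa)^3/p)\rceil$. Suppose that*

$$\text{(a)}\quad 8\tau\tilde\Delta+\ell\le\frac{1+n/\kappa}{18}\qquad\text{or}\qquad\text{(b)}\quad\tau\rho\,\ell^2\le c_0 .\tag{4}$$

*Then, for every scheduler with lag $\tau$ and every $\varepsilon\in(0,1]$, Algorithm 1 satisfies $P(w^{(T)})-D(\alpha^{(T)})\le\varepsilon$ with probability at least $1-p$ whenever*

$$T\ge C\,(n+\kappa)\log\frac{2(n+\kappa)}{p\,\varepsilon}.\tag{5}$$

*In particular, the conclusion holds for all $n$ and $\kappa$ if*

$$\tau\rho\le\frac{c_0}{36\,\ell^3}\Big(1+\frac n\kappa\Big).\tag{6}$$

Condition (4) does not involve $\varepsilon$ or $T$, so there is no floor. The proof gives $c_0=10^{-9}$ and $C=1.1\cdot10^6$. We have not tried to optimize these constants.

Consider the setting $\lambda\sim1/\sqrt n$ of [18], with $d$ and $1/p$ polynomial in $n$. Keeping the floor (3) bounded requires $\Omega\rho\tau=O(1/\sqrt n)$. Condition (a) gives exact convergence for $\tau\tilde\Delta$ up to a constant times $\sqrt n$. Even fully dense data then tolerate a lag of order $\sqrt n$.

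The factor $1+n/\kappa$ cannot be improved. Let the data consist of groups of $g$ equal coordinate unit vectors, with a different coordinate for each group, so that $\rho=\tilde\Delta=g/n$. Take $\phi_i(z)=(z-1)^2/2$. Let all reads of an epoch precede all its writes, so that $\tau=n-1$. Each step is

$$\Delta\alpha_i=\frac{1-\alpha_i-\hat w^Tx_i}{1+\kappa/n}.$$

All $\alpha_i$ remain equal, and each epoch multiplies their error by $(1-g)/(1+n/\kappa)$. The method therefore diverges once $(\tau+1)\rho>2+n/\kappa$. Thus (6) is optimal up to logarithmic factors, and (a) is optimal up to a constant when $n/\kappa\ge36\ell$.

Combining shuffling with asynchrony creates two obstacles.

1. Shuffled methods are usually analyzed by swapping two examples and showing that the iterate barely moves. An adaptive scheduler can answer a swap with a completely different execution. We instead construct a nearby point that does not depend on the scheduler, and apply the swap to that point (Lemma 5).
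2. Late in an epoch the scheduler knows which examples remain, so the next example may be very likely to conflict with pending ones. We control these conflicts within small components of the conflict graph, where the order of the examples is independent of their spacing (Lemma 7).

For a direct comparison with [18], we also record what the elementary estimates give in the model used there. In that model the updates are numbered in the order of their indivisible writes. Update $t$ uses an example that is uniform given the past, its current dual variable, and $w^{(k(t))}$ with $t-\tau\le k(t)\le t$. Neither obstacle arises, and the argument is standard.

**Proposition 2.** *In that model, if $\tau\le n+\kappa$ and $\tau\tilde\Delta\le(1+n/\kappa)/50$, the expected duality gap after any number $T$ of updates is at most $(n+\kappa)e^{-T/(4(n+\kappa))}$.*

## 4. OUT-OF-MEMORY ACCESS ORDERS

For data on disk, [18] splits the examples into $J$ fixed blocks of size $b=n/J$. Each epoch visits the blocks in uniformly random order, and the examples of each block in an independent uniformly random order. We call this the *block shuffle*. Its effect on convergence is posed as an open question in [18, Section 7].

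The partition may be arbitrary. Let $\omega$ be the largest number of examples in one block that share a feature.

**Theorem 3.** *Run Algorithm 1 with the block shuffle. There is an absolute constant $C'$ such that the following hold for all $\varepsilon\in(0,1]$.*

*(i) If $(2\lceil\tau/b\rceil+1)\,\omega\le(1+n/\kappa)/4$, then under every scheduler with lag $\tau$ the expected duality gap is at most $\varepsilon$ whenever*
$$T\ge C'(n+\kappa)\log\frac{2(n+\kappa)}{\varepsilon}.$$

*(ii) If $\tau=0$, then for every $\omega$ the expected duality gap is at most $\varepsilon$ whenever*
$$T\ge C'\big(n+\kappa\,\omega\log(b+1)\big)\log\frac{2(n+\kappa)}\varepsilon .$$

*(iii) For every $\kappa$, every even $J$ and every $\omega$ dividing $b$, there is a problem on which, with $\tau=0$, the expected duality gap is at least $1/8$ whenever $T\le\kappa\omega/4$.*

Thus the block shuffle is as good as independent sampling when features repeat rarely within a block, and can be much slower otherwise. This is consistent with the experiments of [18], where it converged more slowly than a full shuffle.

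## 5. RELATED WORK

The sequential rate of SDCA is due to Shalev-Shwartz and Zhang [15], and inequality (9) below is a form of their key lemma. The sparsity model comes from Hogwild! [13].

Exact asynchronous convergence is known under independent sampling. Liu and Wright [11] allow a lag of order at most $n^{1/4}$ for proximal coordinate descent. PASSCoDe [7] treats the present update, including partly visible writes, under a condition of the form $\tau^3=O(\sqrt n)$ with a data-dependent constant. Carson and Ma [2] give recent bounds for linear systems under a fixed schedule.

Mania et al. [12] pointed out that ordering updates by their writes destroys uniformity, and we follow them in ordering by start. Cheung, Cole and Tao [3] allow timing that depends on the samples. They obtain the sequential rate for overlap $O(\sqrt n\,L_{\max}/L_{\overline{\rm res}})$, which is tight in terms of those Lipschitz parameters [4]. On the grouped data of Section 3, that bound has order at most $\min\{\sqrt n,(1+n/\kappa)/\sqrt\rho\}$, whereas (6) scales as $(1+n/\kappa)/\rho$. These results all use independent samples. Sun, Hannah and Yin [17] allow deterministic orders, with a step size that shrinks as the lag grows.

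For sequential coordinate descent with random permutations, see Kim, Lee and Yun [9]. The recent preprint [20] proves tight bounds that cover all strongly convex quadratics. The case $\tau=0$ of Theorem 1 belongs to this line of work, and we do not count it among our contributions. A two-level shuffle was analyzed for stochastic gradient descent in [19].

Our proof borrows several ideas. Swapping two examples is the method of algorithmic stability [1, 6], applied to random orders in [8, 16] and combined with bounds in terms of losses in [10]. Evron et al. [5] view exact projection steps as unit gradient steps and compare the losses on visited and unvisited examples. Cyclades [14] uses the fact that a random batch has small conflict components, in order to schedule updates without conflicts. We use that fact only in the analysis.

## 6. CONCLUSIONS AND FUTURE WORK

A-SDCA converges exactly and at the sequential rate on reshuffled data, under adaptive scheduling and with nearly the largest possible lag. The cost of the block shuffle is determined by feature repetition within blocks.

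Several questions remain. We do not know whether the logarithms in (6) are necessary, or whether Theorem 1 also holds in expectation. Theorem 3(ii) is proved for one thread only. Like the theorem of [18], our results assume atomic additions and do not cover lost writes.

## 8. APPENDIX

We treat both orders together, since a uniform permutation is the block shuffle with $b=1$ and $\omega=1$. Within an epoch, $\mathcal F_t$ is generated by the scheduler's seed, the earlier epochs and $i_0,\dots,i_{t-1}$. It determines everything that happens before update $t$ starts. There are finitely many orders and interleavings, so all expectations below are finite.

### 8.1 Rescaling

Put $\mu=n/\kappa$, $s=\mu/(1+\mu)=n/(n+\kappa)$ and $m_i=(\|x_i\|^2+\mu)^{1/2}$. Define

$$a_i=x_i/m_i,\qquad q_i=\|a_i\|^2\le1-s,\qquad\beta_i=m_i\alpha_i,\qquad\psi_i(\beta_i)=\lambda n\,\phi_i^*(-\beta_i/m_i).$$

Since $\phi_i^*$ is $\gamma$-strongly convex, $\psi_i$ is $(1-q_i)$-strongly convex. Let $u(\beta)=\sum_i\beta_ia_i=\lambda n\,w(\alpha)$, and

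$$F(\beta)=\sum_i\psi_i(\beta_i)+\tfrac12\|u(\beta)\|^2=-\lambda n^2D(\alpha),$$

$$Q(v)=\sum_i\psi_i^*(-a_i^Tv)+\tfrac12\|v\|^2=\lambda n^2P\big(v/(\lambda n)\big).$$

Let $\beta^\star$ minimize $F$, with value $F^\star$. Weak duality gives $Q\ge-F^\star$. Optimality of $\beta^\star$ gives $\frac12\|u(\beta)-u(\beta^\star)\|^2\le F(\beta)-F^\star$.

Write $|a|$ for the entrywise absolute value. If each feature occurs at most $\omega'$ times in a set $A$ of examples, then

$$\sum_{i\in A}(|a_i|^T|z|)^2\le(1-s)\omega'\|z\|^2,\qquad\Big\|\sum_{i\in A}|c_i||a_i|\Big\|^2\le(1-s)\omega'\sum_{i\in A}c_i^2 .\tag{7}$$

The first inequality is Cauchy–Schwarz on each support, and the second is its transpose. We put $\Lambda=(1-s)\omega$.

Fix $\beta$ with $F(\beta)<\infty$, and define

$$H_i(z)=\max_\delta\{\psi_i(\beta_i)-\psi_i(\beta_i+\delta)-\delta z-q_i\delta^2/2\}.$$

Let $f_i(v)=H_i(a_i^Tv)$, $f_A=\sum_{i\in A}f_i$ and $f=\sum_{i=1}^nf_i$. The maximand is 1-strongly concave and vanishes at $0$. Hence $H_i$ is convex and 1-smooth, the maximizer is $-H_i'(z)$, and

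$$H_i'(z)^2\le2H_i(z),\qquad H_i(z')\le2H_i(z)+(z'-z)^2 .\tag{8}$$

The second inequality follows from the first and smoothness.

Let $g_i(z)=\psi_i(\beta_i)+\psi_i^*(-z)+\beta_iz$. This is the same maximum without the quadratic term, so $H_i\le g_i$. If $\bar\delta$ attains $g_i(z)$, the choice $\delta=s\bar\delta$ and strong convexity give

$$H_i(z)\ge s\,g_i(z)+\tfrac s2\big((1-q_i)(1-s)-q_is\big)\bar\delta^2\ge s\,g_i(z).$$

Summing over $i$ yields, for every $v$,

$$f(v)\le F(\beta)+Q(v)-\tfrac12\|v-u(\beta)\|^2\le f(v)/s .\tag{9}$$

The number $f_i(u(\beta))$ is the decrease of $F$ under an exact step on coordinate $i$, so it is at most $F(\beta)-F^\star$. Thus (9) gives

$$P(w(\alpha))-D(\alpha)\le(n+\kappa)\,(D^\star-D(\alpha)).\tag{10}$$

### 8.2 One Epoch

Define $H_i$ and $f_i$ from the dual vector at the start of the epoch. Each coordinate is updated only once. So if update $t$ reads $\hat u_t=\lambda n\hat w$ and $\hat z_t=a_{i_t}^T\hat u_t$, its step is $\delta_t=-H_{i_t}'(\hat z_t)$. With $u_0=u(\beta)$, set

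$$u_t=u_0+\sum_{r<t}\delta_ra_{i_r},\qquad e_t=a_{i_t}^Tu_t-\hat z_t,\qquad h_t=H_{i_t}(\hat z_t)\ge\delta_t^2/2 .$$

Let $\beta^{[t]}$ be the dual vector with the steps $r<t$ applied. For every execution and every $v$,

$$F(\beta^{[t]})-F(\beta^{[t+1]})=h_t-\delta_te_t,\tag{11}$$

$$\|u_{t+1}-v\|^2\le\|u_t-v\|^2+2f_{i_t}(v)+2\delta_te_t .\tag{12}$$

Identity (11) follows by expanding $F$. For (12), expand the square, use convexity in the form $\delta_t(\hat z_t-a_{i_t}^Tv)\le f_{i_t}(v)-h_t$, and use $\delta_t^2\le2h_t$.

The *serial run* on the same order is defined by $y_0=u_0$ and $y_{t+1}=y_t-\nabla f_{i_t}(y_t)=y_t+\delta_t^\circ a_{i_t}$. Each of its steps is a nonexpansive map, because $f_i$ is convex and 1-smooth.

Let $\xi_t=\delta_t-\delta_t^\circ$. Since $H_i'$ is nondecreasing and 1-Lipschitz, $\xi_t(\hat z_t-a_{i_t}^Ty_t)\le-\xi_t^2$. Step $t$ therefore increases $\|u_t-y_t\|^2$ by at most $-\xi_t^2+2\xi_te_t\le-\xi_t^2/2+2e_t^2$. Hence

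$$\|u_t-y_t\|^2+\tfrac12\sum_{r<t}\xi_r^2\le2\sum_{r<t}e_r^2 .\tag{13}$$

Let $\eta=\mathbb E\sum_th_t$. We say that the epoch has *small errors* if $\mathbb E\sum e_t^2\le\frac1{16}\mathbb E\sum\delta_t^2$. In that case

$$\mathbb E\sum\delta_t^2\le2\eta,\qquad\mathbb E\sum e_t^2\le\eta/8,\qquad\mathbb E\sum|\delta_te_t|\le\eta/2,\tag{14}$$

and by (11) the epoch decreases $\mathbb EF$ by at least $\eta/2$.

### 8.3 Contraction over Two Epochs

For $\Gamma\ge1$, a *$\Gamma$-certificate* for an epoch consists of a deterministic index $t\le n/48$ and a random vector $v$, determined by the end of that epoch, such that

$$\mathbb E\big[f(v)+\|v-u_t\|^2\big]\le\Gamma\eta .$$

**Lemma 4.** *Suppose that two consecutive epochs have small errors and $\Gamma$-certificates. Let $\epsilon_0,\epsilon_1,\epsilon_2$ be the values of $\mathbb EF-F^\star$ before, between and after them. Then $\epsilon_2\le(1-s/(60\Gamma))\,\epsilon_0$.*

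*Proof.* Primes refer to the second epoch, so $u_0'=u_n$. Put $Z=\Gamma(\eta+\eta')/s$. We have $\epsilon_0\ge\epsilon_1\ge\epsilon_2$ and $Z\le2\Gamma(\epsilon_0-\epsilon_2)/s$.

Summing (12) from $t$ to $n-1$ gives $\mathbb E\|u_n-v\|^2\le2\Gamma\eta+\eta\le3Z$. Also $\mathbb E\|u_n-u_0\|^2\le4\epsilon_0+4\epsilon_1\le8\epsilon_0$. Applying (9) in both epochs,

$$\mathbb Ef'(v)\le\mathbb E[F(\beta')+Q(v)]\le\mathbb E[F(\beta)+Q(v)]\le\frac{\mathbb Ef(v)}s+\tfrac12\mathbb E\|v-u_0\|^2\le4Z+8\epsilon_0 .$$

Each index of the second epoch is marginally uniform and independent of $(f',v)$. Summing (12) over the first $t'\le n/48$ updates of that epoch gives

$$\mathbb E\|u'_{t'}-v\|^2\le3Z+\tfrac1{24}(4Z+8\epsilon_0)+\eta'\le5Z+\epsilon_0/3 .$$

Now use $Q\ge-F^\star$, apply (9) at $v'$, and split $v'-u_n$ through $u'_{t'}$ and $v$:

$$\epsilon_1\le\frac{\mathbb Ef'(v')}s+\tfrac12\mathbb E\|v'-u_n\|^2\le Z+\tfrac32\big(Z+5Z+\epsilon_0/3+3Z\big)=\tfrac{29}2Z+\tfrac12\epsilon_0 .$$

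Since $\epsilon_0-\epsilon_1\le\epsilon_0-\epsilon_2$, we obtain $\epsilon_0/2\le30\Gamma(\epsilon_0-\epsilon_2)/s$. ∎

### 8.4 Certificates under an Adaptive Scheduler

The *span* of a block lasts from the start of its first update until all its updates have finished. Write $r\sim t$ if $r\ne t$ and the blocks containing positions $r$ and $t$ have intersecting spans. For $b=1$, this means that the two updates overlap in time. Define the *interference*

$$\bar e_t=\sum_{r\sim t}|a_{i_t}|^T|a_{i_r}|\,|\delta_r| .$$

On the support of $a_{i_t}$, the vectors $\hat u_t$ and $u_t$ differ only by parts of updates that overlap update $t$. Hence $|e_t|\le\bar e_t$.

**Lemma 5.** *If $\Lambda\le1$ and*

$$\mathbb E\sum_t\bar e_t^2\le\tfrac1{16}\,\mathbb E\sum_t\delta_t^2,\tag{15}$$

*then the epoch has small errors and a $3000$-certificate.*

*Proof.* Small errors are immediate, and (14) holds with $\bar e_t$ in place of $e_t$. By (13), $\mathbb E\|u_t-y_t\|^2\le\eta/4$ and $\mathbb E\sum(\delta_t^\circ)^2\le5\eta$.

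*Unvisited examples.* Let $B_0,\dots,B_{J-1}$ be the blocks in the order visited. Let $\check u_j$ be $u_0$ plus the contributions of the updates that have finished when update $jb$ starts. This vector is $\mathcal F_{jb}$-measurable.

For each position $r$ in block $j$ we have $|\hat z_r-a_{i_r}^T\check u_j|\le\bar e_r$. So (8) gives $\sum_j\mathbb Ef_{B_j}(\check u_j)\le3\eta$. Choose $j\le J/48$ with $J\,\mathbb Ef_{B_j}(\check u_j)\le144\eta$. Put $t=jb$ and $R=B_j\cup\dots\cup B_{J-1}$. Given $\mathcal F_t$, the block $B_j$ is uniform among the unvisited ones, so $\mathbb Ef_R(\check u_j)\le144\eta$.

The difference $u_t-\check u_j$ consists of the updates pending when $t$ starts, and these overlap pairwise. Hence

$$\mathbb E\|u_t-\check u_j\|^2\le\mathbb E\sum_r(\delta_r^2+|\delta_r|\bar e_r)\le5\eta/2,$$

and so $\frac12\mathbb E\|\check u_j-y_t\|^2\le3\eta$. Define

$$v=\arg\min_z\{f_R(z)+\tfrac12\|z-y_t\|^2\}.$$

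Comparing with $z=\check u_j$,

$$\mathbb E\big[f_R(v)+\tfrac12\|v-y_t\|^2\big]\le147\eta .\tag{16}$$

Given the state at the start of the epoch, $v$ depends only on $i_0,\dots,i_{t-1}$ and not on the scheduler. In particular $\bar f:=\mathbb Ef_{B_j}(v)=\mathbb Ef_R(v)/(J-j)$.

*Visited examples.* Fix $k<j$. Exchange blocks $B_k$ and $B_j$ in the order, keeping their internal orders. This preserves the law of the order. Mark the resulting quantities with a tilde. Then $\mathbb Ef_{B_k}(\tilde v)=\bar f$.

The two serial runs agree up to position $kb$, and use the same nonexpansive maps between positions $(k+1)b$ and $t$. Hence

$$\|y_t-\tilde y_t\|\le\|y_{(k+1)b}-y_{kb}\|+\|\tilde y_{(k+1)b}-\tilde y_{kb}\| .\tag{17}$$

By (7), each term on the right has second moment at most $S_k$, the expected sum of $(\delta_r^\circ)^2$ over block $k$.

The map $z\mapsto z+\nabla f_{R\setminus B_j}(z)$ is 1-strongly monotone. It sends $v$ to $y_t-\nabla f_{B_j}(v)$ and $\tilde v$ to $\tilde y_t-\nabla f_{B_k}(\tilde v)$. Therefore

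$$\|v-\tilde v\|\le\|y_t-\tilde y_t\|+\|\nabla f_{B_j}(v)\|+\|\nabla f_{B_k}(\tilde v)\| .$$

By (7), (8) and $\Lambda\le1$, every block $B$ satisfies $\|\nabla f_B\|^2\le2f_B$ and $f_B(v)\le2f_B(\tilde v)+\|v-\tilde v\|^2$. It follows that $\mathbb E\|v-\tilde v\|^2\le8S_k+16\bar f$, and then that $\mathbb Ef_{B_k}(v)\le18\bar f+8S_k$.

Summing over $k<j$ and using $j\le J-j$ gives $\mathbb Ef(v)\le19\,\mathbb Ef_R(v)+40\eta$. Also $\mathbb E\|v-u_t\|^2\le2\mathbb E\|v-y_t\|^2+\eta/2$. By (16), the sum of these two bounds is at most $(19\cdot147+41)\eta\le3000\eta$. ∎

### 8.5 Bounding the Interference

**Lemma 6.** *Split the positions into consecutive segments. Suppose that each feature occurs at most $\omega'$ times in each segment, and that $r\sim t$ only when their segments are at most $k$ apart. Then*
$$\sum_t\bar e_t^2\le\big((2k+1)(1-s)\omega'\big)^2\sum_t\delta_t^2 .$$

*Proof.* Let $W_j$ be the sum of $|\delta_r||a_{i_r}|$ over segment $j$. For $t$ in segment $j$, we have $\bar e_t\le|a_{i_t}|^T\sum_{|j'-j|\le k}W_{j'}$. The first part of (7) and Cauchy–Schwarz give $\sum_t\bar e_t^2\le(1-s)\omega'(2k+1)^2\sum_j\|W_j\|^2$. Now apply the second part of (7). ∎

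**Lemma 7.** *Let $b=1$ and assume (4). There is a set $G$ of permutations, with $\Pr(G^c)\le3nd\,e^{-\ell}$, such that for every starting state and every scheduler with lag $\tau$,*

$$\mathbb E\Big[\mathbf 1_G\sum_t\bar e_t^2\Big]\le\tfrac1{32}\,\mathbb E\sum_t\delta_t^2 .$$

*Proof.* There is no interference when $\tau=0$, so let $\tau\ge1$.

**Case (a).** Use segments of length $\tau$, the last possibly shorter, and let $j=\lceil8\tau\tilde\Delta+\ell\rceil$. A given feature occurs at least $j$ times in a given segment with probability at most $\binom\tau j\tilde\Delta^j\le(e/8)^j\le e^{-\ell}$. Let $G$ be the event that this happens for no feature and no segment. On $G$, Lemma 6 applies with $k=1$ and $(1-s)\omega'\le1/18$, and gives the factor $1/36$.

**Case (b), with $c_0=10^{-9}$.** Let $L=\lfloor1/(33\rho)\rfloor\ge1/(34\rho)$ and $\theta=\tau\ell^2/L\le34c_0$. Then $(\ell+1)\tau\le L/2$ and $\ell\le L/4$. Use segments of length $L$, the last possibly shorter. For a segment $I$, let $I^+$ be its union with the adjacent segments.

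*Step 1: small components.* Let $G$ be the event that, for every $I$, all components of the conflict graph on the examples in $I^+$ have at most $\ell$ vertices. There are at most $4^\ell$ rooted plane trees with $\ell$ edges. So the full conflict graph has at most $n(4\rho n)^\ell$ connected sets of size $\ell+1$. Each lies in $I^+$ with probability at most $(|I^+|/n)^{\ell+1}$. Hence

$$\Pr(G^c)\le\sum_I|I^+|(12\rho L)^\ell\le3ne^{-\ell}.$$

*Step 2: isolating a component.* Fix $I$ and write $I^+=[t_0,t_1)$. Condition on $\mathcal F_{t_0}$ and on the unordered set of examples in $I^+$. Suppose that its components have size at most $\ell$, and fix one component $V$.

If $t_0=0$, put $\sigma=0$. Otherwise let $\sigma$ be the first $t\ge t_0+\tau$ such that positions $t-\tau,\dots,t-1$ contain no member of $V$. One of any $\ell+1$ disjoint windows contains no member, so $\sigma\le t_0+(\ell+1)\tau$. In both cases $\sigma\le\min I$ and $t_1-\sigma\ge L/2$.

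Condition also on the history $\mathcal F_\sigma$ up to this stopping time. When update $\sigma$ starts, no earlier update that touches a feature of $V$ is pending. Let $V'$ be the set of members of $V$ not yet taken. They occupy uniformly random distinct positions in $[\sigma,t_1)$. In particular, *their relative order is independent of the set of positions they occupy.*

Restrict all vectors to the features of $V$. Run the members of $V'$ serially, in their relative order, from the current contents of memory. Let $S$ be the sum of the squared steps of this run. Let $N$ be the number of consecutive pairs of members of $V'$ whose positions differ by at most $\tau$. Then $S$ depends only on the relative order, and $N$ only on the set of positions.

*Step 3: a bound for every scheduler.* We claim that

$$\sum_{t\in I:\ i_t\in V}\bar e_t^2\le2S\,(64^N-1).\tag{18}$$

Split $V'$ into *clusters*, the maximal runs whose consecutive gaps are at most $\tau$. Each cluster finishes before the next one starts. Only clusters that begin at a position at most $\max I$ matter. If $t_1<n$, they finish before update $t_1$ starts, because $\ell\tau\le L$. So their members receive interference only from their own cluster.

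Just before a cluster, let $A$ be $\sqrt S$ plus the distance between the memory and the serial run. Initially $A=\sqrt S$. A cluster of size one has no interference and, by nonexpansiveness, does not increase $A$.

For a cluster of size $j\ge2$, list its members in the order in which they compute their steps. Let $X_k$ be the sum of the first $k$ absolute steps. The absolute serial steps of the cluster sum to at most $\sqrt{jS}$. Since $H_i'$ is 1-Lipschitz, comparison with the serial run bounds the $k$th absolute step by $\sqrt jA+X_{k-1}$. Hence $X_j\le(2^j-1)\sqrt jA$.

The squared interferences of the cluster therefore sum to at most $jX_j^2\le64^{j-1}A^2$. The new value of $A$ is at most

$$A+X_j+\sqrt{jS}\le(1+2^j\sqrt j)A\le8^{j-1}A .$$

The numbers $j-1$ sum to at most $N$. So the total is at most $S\sum_{k=1}^N64^k$, which proves (18).

*Step 4: averaging.* Place the members of $V'$ one at a time. Each lands within distance $\tau$ of an earlier one with conditional probability at most $2\tau\ell/(L/2-\ell)\le8\tau\ell/L$. In that case $N$ rises by at most 2, and otherwise it is unchanged. Hence

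$$\mathbb E\,64^N\le(1+2^{15}\tau\ell/L)^\ell\le e^{2^{15}\theta}.$$

Consider the event that $N=0$ and no member of $V'$ lies in the last $\tau$ positions of $I^+$. It has probability at least $1-10\theta\ge1/2$ and is independent of $S$. On this event the true steps of $V'$ equal the serial ones. Hence $\mathbb ES\le2\,\mathbb E\sum_{i_t\in V}\delta_t^2$. By (18) and independence,

$$\mathbb E\sum_{t\in I:\ i_t\in V}\bar e_t^2\le4\big(e^{2^{15}\theta}-1\big)\,\mathbb E\sum_{i_t\in V}\delta_t^2\le\tfrac1{96}\,\mathbb E\sum_{i_t\in V}\delta_t^2 .$$

Average over $\mathcal F_\sigma$ and sum over $V$. The assumption of Step 2 holds on $G$, so

$$\mathbb E\Big[\mathbf 1_G\sum_{t\in I}\bar e_t^2\Big]\le\tfrac1{96}\,\mathbb E\sum_{t\in I^+}\delta_t^2 .$$

Each position lies in at most three sets $I^+$. Summing over $I$ completes the proof. ∎

### 8.6 Proof of Theorem 1

Put $\zeta=s/180000$ and $X=F-F^\star$. Group the epochs into *stages* of two, with a final stage of one epoch if $K$ is odd.

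*Removing the rare permutations.* In an epoch, let $\chi_t=\Pr(G^c\mid\mathcal F_t)$. This is a nonnegative martingale with $\chi_0\le1/(2n)$. Each possible next entry has conditional probability at least $1/n$, so $\chi_{t+1}\le n\chi_t$.

Let $\sigma$ be the first $t$ with $\chi_t>1/(2n)$, or $n$ if there is none. Then $\chi_\sigma\le1/2$. Say that an *alarm* occurs if $\sigma<n$. By Doob's maximal inequality and the choice of $\ell$, a stage contains an alarm with conditional probability at most

$$\pi:=12n^2d\,e^{-\ell}\le\frac{\zeta p}{60n}.$$

Condition on the history before a stage. For the analysis, define a modified scheduler that follows the given one until the first alarm. Before starting update $\sigma$, it lets all pending updates finish. It then runs the rest of the stage serially. This scheduler also has lag $\tau$.

Under the modified scheduler, $\sum_t\bar e_t^2$ is $\mathcal F_\sigma$-measurable in each epoch. Since $\Pr(G\mid\mathcal F_\sigma)\ge1/2$, Lemma 7 gives

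$$\mathbb E\sum\bar e_t^2\le2\,\mathbb E\Big[\mathbf 1_G\sum\bar e_t^2\Big]\le\tfrac1{16}\,\mathbb E\sum\delta_t^2 .$$

So Lemmas 5 and 4 apply to the modified execution. The two executions agree if no alarm occurs. If $X^+$ is the value of $X$ after the stage in the true execution, it follows that

$$\mathbb E[X^+\mathbf 1_{\text{no alarm}}]\le(1-\zeta)X .\tag{19}$$

For a stage of one epoch, (19) holds with factor 1.

*The cost of an alarm.* In any epoch, (8) gives $|H_i'(a_i^Tu_0)|\le\sqrt{2X}$. Each absolute step is therefore at most $\sqrt{2X}$ plus the sum of those computed before it. So $\sum|\delta_t|\le(2^n-1)\sqrt{2X}$. By (11), $F$ rises by at most $(\sum|\delta_t|)^2$. Thus an epoch multiplies $X$ by at most $8^n$, and a stage by at most $64^n$.

*Conclusion.* Let $X_K$ be the value after $K\ge2$ epochs, and let $N_{\rm al}$ be the number of stages with an alarm. There are at most $K$ stages, and at least $K/3$ of them have two epochs. By (19) and the preceding paragraph,

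$$\mathbb E\big[64^{-nN_{\rm al}}X_K\big]\le X_0\,e^{\pi K-\zeta K/3},\qquad\mathbb EN_{\rm al}\le\pi K .$$

Apply Markov's inequality to both quantities. With probability at least $1-p$,

$$X_K\le\frac2pX_0\exp\Big(\pi K-\frac{\zeta K}3+\frac{2\pi Kn\log64}p\Big)\le\frac2pX_0\,e^{-\zeta K/6}.$$

Together with (10) and $D^\star-D(0)\le1$, this proves (5) with $C=1.1\cdot10^6$. Finally, (6) implies (4a) if $1+n/\kappa\ge36\ell$, and implies (4b) otherwise. ∎

### 8.7 Proof of Proposition 2

Define $H_i$ from the current dual vector at each step, and let $\nu=(1-s)\tilde\Delta$. Put $W_r=|\delta_r||a_{i_r}|$, so that $|e_t|\le|a_{i_t}|^T\sum_{r=t-\tau}^{t-1}W_r$. Terms with negative index are omitted.

By (7) and Cauchy–Schwarz, $\|\mathbb E[W_r\mid\text{past}]\|^2\le\nu\,\mathbb E[\delta_r^2\mid\text{past}]$. Split each $W_r$ into its conditional mean and a martingale difference. Then (7) gives

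$$\mathbb Ee_t^2\le\nu\,\mathbb E\Big\|\sum_{r=t-\tau}^{t-1}W_r\Big\|^2\le2\nu(1+\tau\nu)\sum_{r=t-\tau}^{t-1}\mathbb E\delta_r^2 .$$

By (8), $h_t\ge\frac14(f_{i_t}(u_t)-e_t^2+\delta_t^2)$. Also $\delta_te_t\le\delta_t^2/8+2e_t^2$. Let $\epsilon_t$ be the value of $\mathbb EF-F^\star$ after $t$ updates. Then (9) and (11) give

$$\epsilon_{t+1}\le\Big(1-\frac s{4n}\Big)\epsilon_t-\tfrac18\mathbb E\delta_t^2+\tfrac94\mathbb Ee_t^2 .$$

Unroll this recursion. Since $(1-s/(4n))^{-\tau}\le4/3$ and $6\tau\nu(1+\tau\nu)\le1/8$, every $\mathbb E\delta_r^2$ has a nonpositive total coefficient. So $\epsilon_T\le(1-s/(4n))^T\epsilon_0$, and (10) finishes the proof. ∎

### 8.8 Proof of Theorem 3

**(i)** Blocks with intersecting spans are at most $\lceil\tau/b\rceil$ apart in the order. Lemma 6, with the blocks as segments, gives (15), and the hypothesis gives $\Lambda\le1/4$. Apply Lemmas 5 and 4, and then (10).

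**(ii)** Here $e_t=0$ and $h_t=f_{i_t}(u_t)$. Put $A=6\log_2(b+1)$. First condition on the history before a block $B$ and on the identity of that block. Number its updates from $0$, and let $\eta_B=\mathbb E\sum_{t<b}h_t$.

Let $t<t'\le b$. Given the first $t$ entries of the block, each later entry has the same law as $i_t$. So (12) with $v=u_t$ gives

$$\mathbb E\|u_{t'}-u_t\|^2\le2(t'-t)\,\mathbb Eh_t .$$

Fix $t'\ge1$. In each interval $[2^k-1,2^{k+1}-1)$ contained in $[0,t')$, choose an index $t_k$ that minimizes $\mathbb Eh_t$. Append $t'$ to this sequence. Then $t_0=0$ and $t_{k+1}-t_k\le3\cdot2^k$. So $\mathbb E\|u_{t_{k+1}}-u_{t_k}\|^2$ is at most six times the sum of $\mathbb Eh_t$ over the $k$th interval. There are at most $\log_2(b+1)$ intervals, and Cauchy–Schwarz gives

$$\mathbb E\|u_{t'}-u_0\|^2\le A\eta_B .\tag{20}$$

By (7), (8) and (20), for each $t<b$,

$$\frac{f_B(u_0)}b=\mathbb Ef_{i_t}(u_0)\le2\,\mathbb Eh_t+\frac{\Lambda A\eta_B}{b-t}.$$

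Summing over $t<\lceil b/2\rceil$ gives $f_B(u_0)\le(4+2\Lambda A)\eta_B$.

Return to the whole epoch, and let $\eta_j$ be the expected sum of $h_t$ over the $j$th block visited. Choose $j\le J/48$ with $J\eta_j\le48\eta$, and put $v=u_{jb}$. For $k\ge j$,

$$\mathbb Ef_{B_k}(v)=\mathbb Ef_{B_j}(v)\le(4+2\Lambda A)\eta_j .$$

For $k<j$, exchange blocks $k$ and $j$ as in Lemma 5. By (7), (8), (17) and (20),

$$\mathbb Ef_{B_k}(v)\le2\,\mathbb Ef_{B_j}(v)+4\Lambda A\eta_k .$$

Summing over $k$ shows that $(jb,v)$ is a $\Gamma$-certificate with $\Gamma=400(1+\Lambda A)$. Finally,

$$n\Gamma/s=400(n+\kappa+\kappa\omega A),$$

so Lemma 4 and (10) give the claim.

**(iii)** Pair up the blocks, and give each pair its own $b/\omega$ features. For each such feature, each of the two blocks contains a *group* of $\omega$ copies of the corresponding coordinate unit vector. The labels $c_i$ are $+1$ in one block of the pair and $-1$ in the other. Take $\phi_i(z)=(z-c_i)^2/2$ and $\lambda=1/\kappa$. With $r_i=c_i-\alpha_i$,

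$$D^\star-D(\alpha)=\frac1{2n}\sum_ir_i^2+\frac\lambda2\|w\|^2 .$$

An update of example $i$ with feature $v$ adds $(r_i-w_v)/(1+\mu)$ to $w_v$, and subtracts $\mu$ times this amount from $r_i$.

Condition on the block orders of all epochs. By symmetry, the $r_i$ in a group have a common mean $\bar r$. Let $\bar w$ be the mean of the corresponding weight, and put $\vartheta=1-s^\omega$. The order inside a block is independent of the current state, so one pass through the block acts as

$$\bar w\leftarrow\bar w+\vartheta(\bar r-\bar w),\qquad\bar r\leftarrow\bar r-\frac\mu\omega\vartheta(\bar r-\bar w),$$

with the old values on both right-hand sides.

The case $K=0$ is immediate. If $K\ge1$ and $nK\le\kappa\omega/4$, then $K\mu/\omega\le1/4$. Both maps are then convex combinations, so all means stay in $[-1,1]$. Each $\bar r$ starts at $\pm1$ and moves by at most $2\mu/\omega$ per epoch. Hence $|\bar r|\ge1/2$ after $K$ epochs, and Jensen's inequality gives $\mathbb E[D^\star-D(\alpha^{(T)})]\ge1/8$. ∎
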